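\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\K}{\mathscr{K}}
\newcommand{\A}{\mathcal{A}_p}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ch}{\widehat{C}_n}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\LS}{LIMSUP}
\DeclareMathOperator{\LI}{LIMINF}
\DeclareMathOperator{\RSS}{RSS}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}

\begin{document}

\title[A non-Donsker limit theorem for convex sets]{A non-Donsker limit theorem for convex sets, with applications to global empirical risk minimizers}
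\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For classes too large to satisfy Donsker's theorem, the theory of global empirical risk minimizers mostly concerns orders of magnitude. For convex sets in $\R^d$ with $d\geq4$, the supremum of $\Prob_n-P$ has order $n^{-2/(d+1)}$, and Han \cite{Han} showed that the global least squares estimator (LSE) of a convex image attains this rate.

We identify the limit behind the rate, for designs with a continuous positive density on a convex body. For $d\geq 4$, the process $n^{2/(d+1)}(\Prob_n-P)$ hypo-converges almost surely to a constant multiple of a weighted affine surface area. Hence its supremum converges, and the sets that nearly attain it approach the maximizers of that area. When the maximizer is unique, the centered one-sided supremum of $\Prob_n-P$ has a (possibly degenerate) Gaussian limit at the scale $n^{-1/2}$. In the Gaussian image model, for every $d\geq2$, every signal level outside a countable set, and every convex body in the interior of the domain, $n^{2/(d+1)}$ times the in-sample risk of the LSE converges to a constant multiple of the weighted affine surface area of the body. For $d\geq4$ and signals of order $n^{-2/(d+1)}$, the LSE approaches the solutions of a deterministic variational problem. It is then inconsistent at polytopes, although a sieve estimator is consistent for much weaker signals.
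\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Let $X_1,\ldots,X_n$ be i.i.d. with law $P$ and empirical measure $\Prob_n$. Over a Donsker class, $\sqrt n(\Prob_n-P)$ has a Gaussian limit, from which one reads off exact constants and limit distributions. Over larger classes there is no such limit, and global empirical risk minimizers (ERMs) may converge at suboptimal rates \cite{BM}.

The convex subsets of a convex body $\Omega\subset\R^d$ are a standard example. For uniform $P$ they form a Donsker class when $d=2$ \cite{Bol}, but not when $d\geq3$ \cite{Dud82}. For $d\geq4$,
\begin{align}\label{eq:order}
\E\sup_{C\text{ convex}}|(\Prob_n-P)(C)|\asymp n^{-2/(d+1)}.
\end{align}
The lower bound is classical \cite{Schm,Dud82}. The upper bound was known up to logarithms \cite{Stu,Dud82}, and in sharp form it is due to Han \cite{Han} and to Kur, Dagan and Rakhlin \cite{KDR}. Han proved it for general classes of sets and deduced that several global ERMs are rate optimal in the non-Donsker regime. One of them is the least squares estimator (LSE) $\Ch$ over all convex sets in the image model
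\begin{align}\label{eq:image}
Y_i=\mu\one_K(X_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,1).
\end{align}

These results leave open the questions that Donsker's theorem answers for small classes. Does the normalized process converge in any sense? Does its supremum have a limit distribution? Which sets does an ERM favor when it overfits, and what is its asymptotic risk at a given image?

We show that the answers are governed by one deterministic functional. Suppose that $P$ has a continuous positive density $p$ on $\Omega$, and let
\begin{align}\label{eq:asa}
\A(K)\equiv\int_{\partial K}p^{\frac{d-1}{d+1}}\,\kappa^{\frac1{d+1}}\dd\mathcal H^{d-1},
\end{align}
where $\kappa$ is the generalized Gauss curvature. For $p\equiv1$ this is the affine surface area. Our main result, Theorem \ref{thm:main}, states that for $d\geq4$ there is a constant $\cc\in(0,\infty)$, depending only on $d$, such that almost surely
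\begin{align}\label{eq:main_intro}
\sup_{C}\big\{n^{2/(d+1)}(\Prob_n-P)(C)-\psi(C)\big\}\longrightarrow\max_{C}\big\{\cc\A(C)-\psi(C)\big\}
\end{align}
for every penalty $\psi$ that is continuous in the Hausdorff metric. Here $C$ ranges over the compact convex subsets of $\Omega$. This mode of convergence is called hypo-convergence. The same holds, with another constant, for multiplier processes with sub-exponential multipliers. To first order, therefore, noise acts on a global ERM as a deterministic reward for affine surface area.

The theorem and its proof lead to the following results.
\begin{enumerate}
\item For $d\geq4$, the order in \eqref{eq:order} is replaced by a limit (Corollary \ref{cor:disc}). If the maximizer $K_*$ in \eqref{eq:main_intro} is unique, the supremum fluctuates about its mean like the process at the single set $K_*$ (Theorem \ref{thm:clt}).
\item In \eqref{eq:image}, let $d\geq2$ and let $K$ be any convex body in the interior of $\Omega$. For every $\mu>0$ outside a countable set,
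\begin{align*}
n^{2/(d+1)}\,\E\,\Prob_n(\Ch\Delta K)\longrightarrow r_d(\mu)\,\A(K),
\end{align*}
with $0<r_d(\mu)<\infty$ (Theorem \ref{thm:lse}). No smoothness of $K$ is assumed.
\item For $d\geq4$ and $n^{2/(d+1)}\mu_n\to\tau<\infty$, the LSE approaches the maximizers of an explicit functional. It is inconsistent at every polytope, whereas a sieve estimator only needs $\sqrt n\mu_n\to\infty$. For an ellipsoid inside an ellipsoidal domain with uniform design, we find the exact consistency threshold and the limiting loss (Theorem \ref{thm:faint}).
\end{enumerate}

The constants are defined through a Poisson optimization problem, and we have no closed form for them. We do not treat the critical dimension $d=3$ in \eqref{eq:main_intro}. For the out-of-sample risk $\E P(\Ch\Delta K)$ at fixed $\mu$, we obtain upper and lower limits proportional to $\A(K)$, but do not prove that they agree.

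\subsection{Related works}

The closest result for noiseless data is due to Sch\"utt \cite{Schu}, extending B\'ar\'any \cite{Bar92}: after normalization, the expected volume missed by the convex hull of a uniform sample converges to a multiple of the affine surface area. Theorem \ref{thm:lse} is a counterpart for noisy data. Whether a point lies in the convex hull is decided by the caps through that point, while $\Ch$ solves a global combinatorial problem and has no such description. For the noisy model, the earlier results known to us concern rates \cite{Bru13,Han}; see the survey \cite{Bru18}. The risk of least squares in the different model of convex regression is studied in \cite{RB,SC}.

In the plane, the affine perimeter determines the limit shapes of convex lattice polygons and of random points in convex position \cite{Bar97,Bar99}. Ambrus and B\'ar\'any \cite{AB} found the asymptotic length, up to an unspecified constant, and the limit shape of the longest convex chain in a sample. That is the nearest precedent for \eqref{eq:main_intro}. An earlier variational limit of this type, for increasing chains, is in \cite{DZ}.

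Our proof follows the scheme of stochastic homogenization \cite{DM}: a superadditive cell problem, and a cutoff that compares free and fixed boundary values. The use of a paraboloid as local model is familiar from random polytopes \cite{CSY}. The separate treatment of points with and without a second derivative is familiar from work on affine surface area \cite{LR,Lud}. A cutoff destroys convexity, and we repair this by a shear that adds curvature while preserving the Poisson process. For \eqref{eq:main_intro}, the errors are controlled by the upper bound in \eqref{eq:order}; an extra logarithmic factor there would break the argument.

\subsection{Organization}

Section \ref{sec:ep} states the limit theorems for the empirical process, and Section \ref{sec:erm} those for ERMs. The proofs are in Sections \ref{sec:proof_ep} and \ref{sec:proof_erm}. The Appendix lists the known results that we use.

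\subsection{Notation}

Throughout,
\begin{align*}
k\equiv d-1,\qquad \beta\equiv\frac{d-1}{d+1}=\frac{k}{k+2}.
\end{align*}
Thus $1-\beta=2/(d+1)$, and $\beta>1/2$ exactly when $d\geq4$. A convex body is a compact convex set with nonempty interior. We write $|A|$ for Lebesgue measure, $d_H$ for the Hausdorff distance, and $q_H(x)\equiv x^\top Hx/2$ for a symmetric $k\times k$ matrix $H$. The constant $\mathfrak a_d$ is the affine surface area of a ball of volume one. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on quantities held fixed in the argument. All suprema are universally measurable, and estimators are arbitrary measurable choices of minimizers.

\section{Empirical processes indexed by convex sets}\label{sec:ep}

\subsection{Setup and assumptions}

Let $\Omega\subset\R^d$ be a convex body. Let $\K$ be the set of its nonempty compact convex subsets, which is compact under $d_H$. We put $\A(K)=0$ if $K$ has empty interior. Let $X_1,X_2,\ldots$ be i.i.d. with law $P$, and let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d. and independent of the $X_i$.

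\begin{assumption}\leavevmode
\begin{enumerate}
\item[(A1)] The restriction of $P$ to $\Omega$ has a density $p$ that is continuous and strictly positive on $\Omega$.
\item[(A2)] $\E e^{t|\xi|}<\infty$ for some $t>0$, and $\Prob(\xi\neq0)>0$.
\end{enumerate}
\end{assumption}

We study
\begin{align*}
\Sn(C)\equiv\sum_{i=1}^n\big\{\xi_i\one_C(X_i)-(\E\xi)P(C)\big\},\qquad C\in\K.
\end{align*}
The choices $\xi\equiv\pm1$ give $\pm n(\Prob_n-P)$. Gaussian and Rademacher multipliers give the processes that arise in regression and classification.

\subsection{Limit theorems}

\begin{theorem}\label{thm:main}
Let $d\geq4$ and assume (A1)--(A2). There is a constant $\cc_\xi\in(0,\infty)$, depending only on $d$ and the law of $\xi$, such that the following hold almost surely.
\begin{enumerate}
\item Whenever $C_n\to C$ in $\K$, $\limsup_n n^{-\beta}\Sn(C_n)\leq\cc_\xi\A(C)$.
\item Every $C\in\K$ is the limit of a sequence $C_n\in\K$ with $n^{-\beta}\Sn(C_n)\to\cc_\xi\A(C)$.
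\item For every continuous $\psi:\K\to\R$,
\begin{align}\label{eq:main}
\sup_{C\in\K}\big\{n^{-\beta}\Sn(C)-\psi(C)\big\}\longrightarrow\max_{C\in\K}\big\{\cc_\xi\A(C)-\psi(C)\big\}.
\end{align}
If $C_n$ attains the supremum up to $o(1)$, then every limit point of $(C_n)$ attains the maximum.
\end{enumerate}
For each $\psi$, \eqref{eq:main} also holds in $L_1$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_ep}.
\end{proof}

\begin{remark}
For a fixed set, $n^{-\beta}\Sn(C)\to0$. The limit $\cc_\xi\A(C)$ is what can be gained by small data-dependent changes of $C$. The constant $\cc_\xi$ is the number $c(0,0)$ in Proposition \ref{prop:cell}.
\end{remark}

Let $\cc_*$ be the larger of the constants for $\xi\equiv1$ and $\xi\equiv-1$.

\begin{corollary}\label{cor:disc}
Let $d\geq4$. The following limits hold almost surely and in $L_1$.
\begin{enumerate}
\item Under (A1), $n^{2/(d+1)}\sup_{C\in\K}|(\Prob_n-P)(C)|\to\cc_*\max_{\K}\A$.
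\item If $P$ is uniform on $\Omega$, and $\Omega$ contains an ellipsoid of probability $\sigma^2>0$, then
\begin{align*}
n^{2/(d+1)}\sup_{C\in\K:\,P(C)\leq\sigma^2}|(\Prob_n-P)(C)|\longrightarrow\cc_*\mathfrak a_d\,\sigma^{2\beta}.
\end{align*}
\item Suppose that $P$ has a continuous positive density on $\R^d$ with $p(z)\lesssim(1+\|z\|)^{-\gamma}$ for some $\gamma>d$. Then (1) holds with suprema over all compact convex sets on both sides, and the limit is finite.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section \ref{sec:proof_ep}.
\end{proof}

Gaussian fluctuations reappear after centering.

\begin{theorem}\label{thm:clt}
Let $d\geq4$ and assume (A1)--(A2). Let $\psi:\K\to\R$ be continuous, and suppose that $\cc_\xi\A-\psi$ has a unique maximizer $K_*$. Then $T_n\equiv\sup_{C\in\K}\{\Sn(C)-n^\beta\psi(C)\}$ satisfies
\begin{align*}
\E\big(T_n-\E T_n-\Sn(K_*)\big)^2=o(n).
\end{align*}
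In particular, $n^{-1/2}(T_n-\E T_n)$ converges in law to a centered normal variable with variance $(\E\xi^2)P(K_*)-(\E\xi)^2P(K_*)^2$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_ep}.
\end{proof}

\begin{remark}\label{rmk:unique}
Here are two cases in which the maximizer is unique.
\begin{enumerate}
\item If $\Omega$ is an ellipsoid, $p$ is constant and $\psi=0$, then $K_*=\Omega$ by \eqref{eq:iso}. For example, with uniform design on a ball and standard normal multipliers, the scan statistic $\sup_Cn^{-1/2}\sum_i\xi_i\one_C(X_i)$ is asymptotically $\mathcal N(0,1)$ after centering at its mean.
\item Let $\psi(C)=-\int_Ch\dd P$ with $h\in C(\Omega)$. The maximum in \eqref{eq:main} is a convex Lipschitz function of $h$, and each maximizer $C$ gives a subgradient $\one_C\dd P$. Small balls have positive value, so maximizers have nonempty interior. By Mazur's theorem on Gateaux differentiability, the maximizer is unique for a dense $G_\delta$ set of $h$.
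\end{enumerate}
\end{remark}

\section{Exact asymptotics for global ERMs}\label{sec:erm}

\subsection{Image estimation}

Consider \eqref{eq:image} with known $\mu>0$ and errors independent of the design. The global LSE $\Ch$ is any minimizer over $\K$ of
\begin{align*}
\RSS(C)\equiv\sum_{i=1}^n\big(Y_i-\mu\one_C(X_i)\big)^2.
\end{align*}

\begin{theorem}\label{thm:lse}
Let $d\geq2$, assume (A1), and let $K$ be a convex body in the interior of $\Omega$. The constants below lie in $(0,\infty)$ and depend only on $(d,\mu)$.
\begin{enumerate}
\item For every $\mu>0$, $n^{-\beta}\,\E\big[\RSS(K)-\RSS(\Ch)\big]\to\ell_d(\mu)\A(K)$.
\item For every $\mu>0$ outside a countable set that depends only on $d$,
\begin{align*}
n^{2/(d+1)}\,\E\,\Prob_n(\Ch\Delta K)\longrightarrow r_d(\mu)\A(K).
\end{align*}
\item For every $\mu>0$, all limit points of $n^{2/(d+1)}\,\E P(\Ch\Delta K)$ lie between $r_d^-(\mu)\A(K)$ and $r_d^+(\mu)\A(K)$.
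\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_erm}.
\end{proof}

Part (1) gives the asymptotic mean of the likelihood ratio statistic for the hypothesis that the image is $K$. For uniform design, (2) and \eqref{eq:iso} show that ellipsoids have the largest asymptotic in-sample risk among images of a given volume. The constants $r_d^\pm(\mu)$ are, up to sign, the two one-sided derivatives of a convex function at one point. We do not know whether they are equal.

\subsection{Faint images}

Now let the signal $\mu=\mu_n>0$ depend on $n$. Write $\cc_{\mathrm G}$ for $\cc_\xi$ with $\xi\sim\mathcal N(0,1)$.

\begin{theorem}\label{thm:faint}
Let $d\geq4$, assume (A1), and let $K\subset\Omega$ be a convex body. Suppose that $n^{2/(d+1)}\mu_n\to\tau\in[0,\infty]$. If $\tau=\infty$, then $P(\Ch\Delta K)\to0$ almost surely. If $\tau<\infty$, the following hold almost surely.
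\begin{enumerate}
\item Every limit point of $(\Ch)$ maximizes $\cc_{\mathrm G}\A(C)-\frac\tau2P(C\Delta K)$ over $\K$.
\item If $K$ is a polytope, then $\liminf_nP(\Ch\Delta K)>0$.
\item Let $\Omega$ and $K$ be ellipsoids, let $P$ be uniform on $\Omega$, and let $m\equiv P(K)<1$. With $\tau_*\equiv2\beta\cc_{\mathrm G}\mathfrak a_d\,m^{-2/(d+1)}$,
\begin{align*}
P(\Ch\Delta K)\longrightarrow
\begin{cases}
0,&\tau\geq\tau_*,\\
\min\big\{1,\ m(\tau_*/\tau)^{(d+1)/2}\big\}-m,&\tau<\tau_*.
\end{cases}
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_erm}.
\end{proof}

\begin{remark}
On a fixed finite net of $\K$, the noise in $\RSS/\mu_n$ is of order $\sqrt n$, while the drift is $n\mu_nP(C\Delta K)$. Least squares over a slowly refined net is therefore consistent whenever $\sqrt n\mu_n\to\infty$. Since $2/(d+1)<1/2$, the rate optimality of the global LSE at fixed $\mu$ does not extend to the dependence on the signal level.
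\end{remark}

\subsection{Binary classification}

Let $P(\Omega)=1$, and let the labels $Y_i\in\{-1,1\}$ of an i.i.d. sample satisfy $\E[Y_i|X_i]=n^{-2/(d+1)}h(X_i)$, with $h\in C(\Omega)$. Let $\Ch$ minimize the training error of the classifier $2\one_C-1$ over $C\in\K$. The excess risk of $C$ over $\K$ is $n^{-2/(d+1)}\mathcal E(C)$, where
\begin{align*}
\mathcal E(C)\equiv\max_{C'\in\K}\int_{C'}h\dd P-\int_Ch\dd P.
\end{align*}
Write $\cc_{\mathrm R}$ for $\cc_\xi$ with Rademacher $\xi$.

\begin{theorem}\label{thm:class}
Let $d\geq4$ and assume (A1). The distance in $\K$ from $\Ch$ to the set of maximizers of $\int_Ch\dd P+\cc_{\mathrm R}\A(C)$ tends to zero in probability. If there is a unique maximizer $K_h$, then $\mathcal E(\Ch)\to\mathcal E(K_h)$ in probability.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_erm}.
\end{proof}

By Remark \ref{rmk:unique}, the maximizer is unique for generic $h$.

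\section{Proofs for Section \ref{sec:ep}}\label{sec:proof_ep}

We work with Poisson samples, and with a functional general enough to cover Theorem \ref{thm:lse} as well. We first solve the problem near a paraboloid. We then cut the boundary of an arbitrary convex body into blocks, most of which are close to paraboloids.

\subsection{A Poisson functional}

Let $\Pi$ be a Poisson process on $\R^d$ with intensity measure $\nu$, whose points carry i.i.d. marks distributed as $\xi$. Let $N(A)$ be the number of points in $A$, and let
\begin{align*}
S(A)\equiv\sum_{z\in\Pi\cap A}\xi_z-(\E\xi)\nu(A).
\end{align*}
For $a,b\in\R$ define
\begin{align*}
W(C,C')\equiv S(C\setminus C')-S(C'\setminus C)-aN(C\Delta C')-b\nu(C\Delta C').
\end{align*}
We write $W^{a,b}$ when the parameters matter. We always assume one of the following:
\begin{align*}
\text{(I)}\quad a=b=0\text{ and }d\geq4;\qquad\qquad\text{(II)}\quad a+b>0\text{ and }d\geq2.
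\end{align*}
For bounded functions $u,g$ on $D\subset\R^k$, let $W_D(u,g)$ be the value of $W$ at their epigraphs over $D$. Then
\begin{align}\label{eq:add}
W_D(u,g)=W_D(u,f)+W_D(f,g)
\end{align}
for every $f$ in case (I), and for every $f$ lying pointwise between $u$ and $g$ in case (II). A \emph{shear} $(x,y)\mapsto(x,y+f(x))$ preserves Lebesgue measure. So if $\Pi$ is homogeneous, adding the same deterministic $f$ to both arguments does not change the law of the process $W_D$.

\begin{lemma}\label{lem:apriori}
Let $B$ be a convex body on which $\nu$ has density at most $\lambda$, and let $V\equiv\lambda|B|$. Let $C,C'$ range over convex subsets of $B$, and put $Y_B\equiv\sup W(C,C')$.
\begin{enumerate}
\item If $d\geq4$, then $\E\sup|S(C)|\lesssim V^\beta$. Hence $\E Y_B\lesssim V^\beta$ in case (I).
\item If $d\geq2$, $\delta>0$ and $q\geq1$, then
\begin{align*}
\big\|\sup\{|S(C\setminus C')|-\delta\nu(C\setminus C')\}\big\|_q\lesssim1+V^\beta.
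\end{align*}
Hence $\|Y_B\|_q\lesssim1+V^\beta$ in case (II).
\end{enumerate}
The constants do not depend on $B$, $\nu$ or $\lambda$. They depend on the marks only through a bound on an exponential moment.
\end{lemma}

\begin{proof}
(1) By Jensen's inequality, adding an independent centered process does not decrease the expected supremum. We may therefore assume that the density equals $\lambda$ on $B$, and then subtract an independent copy of $S$. The result is a sum over a Poisson$(2V)$ number $M$ of uniform points with symmetrized marks. Given $M$, its expected supremum is $\lesssim M^\beta$ by Lemma \ref{lem:han}. Finally, $\E M^\beta\leq(2V)^\beta$.

(2) Increase $\lambda$ so that $V\geq1$. Lemma \ref{lem:bron} with $\varepsilon=V^{\beta-1}$ gives $\exp(O(V^\beta))$ brackets $[C_-,C_+]$ with $\nu(C_+\setminus C_-)\leq V^\beta$. For brackets containing $C$ and $C'$, put $D\equiv C_-\setminus C'_+$ and $E\equiv(C_+\setminus C_-)\cup(C'_+\setminus C'_-)$. Then $D\subset C\setminus C'\subset D\cup E$, so
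\begin{align*}
|S(C\setminus C')|-\delta\nu(C\setminus C')\leq|S(D)|-\delta\nu(D)+\sum_{z\in\Pi\cap E}|\xi_z|+\E|\xi|\,\nu(E).
\end{align*}
We have $\E e^{tS(D)}=\exp\{\nu(D)\E(e^{t\xi}-1-t\xi)\}$, and the same formula applies to the marks $|\xi|$. Hence, for a small fixed $t>0$, each of the variables
\begin{align*}
\pm S(D)-\delta\nu(D),\qquad\sum_{z\in\Pi\cap E}|\xi_z|-(\E|\xi|+1)\nu(E)
\end{align*}
exceeds $x$ with probability at most $e^{-tx}$. A union bound over pairs of brackets gives the moment bound. For $Y_B$, write $aN+b\nu=a(N-\nu)+(a+b)\nu$, and apply this bound with small $\delta$ to the marks $\xi$ and $1$.
\end{proof}

\subsection{The cell problem}

Let $\Pi$ be homogeneous with intensity $\lambda$, and let $Q_0\equiv(0,1)^k$. For $H\succeq0$ and bounded open $D\subset\R^k$, define
\begin{align*}
F_\lambda(H;D)&\equiv\E\sup\{W_D(v,0):v\in C_c(D),\ v+q_H\text{ convex on }\R^k\},\\
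F^\varepsilon_\lambda(H)&\equiv\E\sup\{W_{Q_0}(v,0):|v|\leq\varepsilon,\ v+q_H\text{ convex on }Q_0\}.
\end{align*}
The first problem has fixed boundary values and the second has free ones.

\begin{proposition}\label{prop:cell}
There is $c=c(a,b)\in[0,\infty)$ such that, for every open cube $D$,
\begin{align}
\lim_{\lambda\to\infty}\lambda^{-\beta}F_\lambda(H;D)&=c\,|D|(\det H)^{1/(d+1)}&&\text{if }H\succ0,\label{eq:pinned}\\
\lim_{\varepsilon\to0}\limsup_{\lambda\to\infty}\lambda^{-\beta}F^\varepsilon_\lambda(H)&\leq c\,(\det H)^{1/(d+1)}&&\text{if }H\succeq0.\label{eq:free}
\end{align}
The function $c$ is convex, and hence continuous, on $\{a+b>0\}$. It is positive in case (I), and in case (II) for Gaussian marks.
\end{proposition}

\begin{proof}
Put $\Phi(D)\equiv F_1(I;D)$. This set function is nonnegative, increasing and translation invariant. It is superadditive over disjoint open sets: convexity is a local property, so admissible functions with disjoint compact supports can be added.

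Let $v$ be admissible for $RQ_0$, and let $x\in RQ_0$. Convexity of $v+q_I$ at the points $x-Re_1$, $x$, $x+Re_1$, $x+2Re_1$ gives $|v(x)|\leq R^2$. After the shear by $q_I$, all graphs thus lie in a box of volume $O(R^{k+2})$. By Lemma \ref{lem:apriori},
\begin{align*}
c\equiv\sup_{R\geq1}R^{-k}\Phi(RQ_0)<\infty.
\end{align*}
Let $D$ be an open parallelepiped. Packing $RD$ with translates of a fixed cube gives $\liminf_{R\to\infty}\Phi(RD)/|RD|\geq c$. Packing large cubes with translates of $RD$ gives $\Phi(RD)\leq c|RD|$. Hence $\Phi(RD)/|RD|\to c$.

For $H\succ0$, define $s$ by $s^{1+k/2}(\det H)^{1/2}=\lambda$. The map $(x,y)\mapsto(\sqrt sH^{1/2}x,sy)$ turns the intensity into $1$ and $H$ into $I$. So $F_\lambda(H;D)=\Phi(\sqrt sH^{1/2}D)$. The last set has volume $\lambda^\beta|D|(\det H)^{1/(d+1)}$, which proves \eqref{eq:pinned}.

The function $c$ is convex because $W$ is affine in $(a,b)$. In the two cases listed, a fixed admissible $v\neq0$ has $W_{Q_0}(v,0)>0$ with positive probability. Since $v=0$ is also admissible, $c\geq\Phi(Q_0)>0$.

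For \eqref{eq:free}, we may assume $H\succ0$, because $F^\varepsilon_\lambda$ is increasing in $H$. Let $1/\theta\geq3$ be an integer. Choose a smooth $\chi:\R^k\to[0,1]$, compactly supported in $Q_0$ and equal to one on $Q_\theta\equiv(\theta,1-\theta)^k$. Let $v$ be admissible for $F^\varepsilon_\lambda(H)$. At points of differentiability,
\begin{align*}
v(x+h)\geq v(x)+\nabla v(x)\cdot h-q_H(h).
\end{align*}
Taking $\|h\|=\sqrt\varepsilon$ shows that $\|\nabla v\|\lesssim\sqrt\varepsilon$ on the support of $\chi$, once $\varepsilon$ is small. In the sense of distributions,
\begin{align*}
D^2(\chi v)=\chi D^2v+\nabla\chi\otimes\nabla v+\nabla v\otimes\nabla\chi+vD^2\chi\succeq-(1+\theta)H
\end{align*}
for all $\varepsilon\leq\varepsilon_0(\theta,H)$. Thus $\chi v$ is admissible for $F_\lambda((1+\theta)H;Q_0)$. It lies between $0$ and $v$, so \eqref{eq:add} gives
\begin{align*}
W_{Q_0}(v,0)=W_{Q_0}(\chi v,0)+W_{Q_0\setminus Q_\theta}(v,\chi v).
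\end{align*}
Split $Q_0\setminus Q_\theta$ into $O(\theta^{1-k})$ cubes of side $\theta$, and take $\varepsilon\leq\theta^2$. After the shear by $q_{(1+\theta)H}$, both $v$ and $\chi v$ are convex. Over each small cube their graphs lie in a fixed parallelepiped of volume $O(\theta^{k+2})$. Lemma \ref{lem:apriori} now gives
\begin{align*}
F^\varepsilon_\lambda(H)\leq F_\lambda((1+\theta)H;Q_0)+O\big(\theta\lambda^\beta+\theta^{1-k}\big),
\end{align*}
with a constant independent of $\theta,\varepsilon,\lambda$. Let $\lambda\to\infty$, then $\varepsilon\to0$, then $\theta\to0$.
\end{proof}

\subsection{From paraboloids to convex bodies}

Extend $p$ continuously to $\R^d$ by composing it with the nearest point projection onto $\Omega$. Let $\Pi$ have intensity $np(z)\dd z$, where $n$ may be any positive real number. For a convex body $K$, put
\begin{align*}
\Gamma_n(K,\delta)\equiv n^{-\beta}\,\E\sup\{W(C,K):C\text{ compact and convex},\ d_H(C,K)\leq\delta\}.
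\end{align*}

\begin{proposition}\label{prop:local}
In cases (I) and (II), every convex body $K$ satisfies
\begin{align*}
\lim_{\delta\to0}\liminf_{n\to\infty}\Gamma_n(K,\delta)=\lim_{\delta\to0}\limsup_{n\to\infty}\Gamma_n(K,\delta)=c(a,b)\A(K).
\end{align*}
\end{proposition}

\begin{proof}
\textbf{(Step 1: charts).} Translate so that $0$ is interior to $K$. Up to a null set, $\R^d$ is partitioned by the cones over the $2d$ facets of $[-1,1]^d$. We describe the chart for the facet $\{z_d=1\}$; the others are obtained by symmetry. Let $J\equiv(-1,1)^k$ and $\Psi(x,y)\equiv(x,1)/y$ for $x\in\R^k$, $y>0$. For a convex body $C$ with $0$ in its interior, let
\begin{align*}
g_C(x)\equiv\inf\{t>0:(x,1)\in tC\}.
\end{align*}
This function is convex, Lipschitz and bounded away from zero on $\R^k$, and $\Psi(x,y)\in C$ if and only if $y\geq g_C(x)$. The process $\Psi^{-1}\Pi$ is Poisson with intensity $n\rho$, where $\rho\equiv(p\circ\Psi)y^{-(d+1)}$. Writing $g\equiv g_K$, we have
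\begin{align*}
W(C,K)=\sum_{\text{charts}}W_J(g_C,g).
\end{align*}
For $C$ near $K$, $\sup_{2J}|g_C-g|\lesssim d_H(C,K)$.

Conversely, suppose that in each chart $g$ is changed by at most a small $\varepsilon$ on a compact subset of $J$, and remains convex. The positively homogeneous function so obtained is locally convex on $\R^d\setminus\{0\}$, and hence convex. It is the gauge of a convex body within distance $O(\varepsilon)$ of $K$.

All graphs below lie in the strip $\{x\in2J,\ |y-g(x)|\leq\frac12\inf g\}$, on which $\rho\asymp1$. We discard the process outside this strip.

Call $x$ \emph{regular} if $g$ has a second order Taylor expansion at $x$, and let $H(x)\succeq0$ be the Hessian there. By Lemma \ref{lem:convex}, almost every point is regular and $H\in L_1(J)$. We claim that
\begin{align}\label{eq:chart}
\A(K)=\sum_{\text{charts}}\int_J\rho(x,g(x))^\beta\big(\det H(x)\big)^{1/(d+1)}\dd x.
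\end{align}
The map $z(x)\equiv(x,1)/g(x)$ is a bi-Lipschitz parametrization of part of $\partial K$ by $J$. In any parametrization, $\kappa^{1/(d+1)}\dd\mathcal H^{d-1}=|\det(h_{ij})|^{1/(d+1)}\dd x$, where $h_{ij}\equiv\det(\partial_1z,\ldots,\partial_kz,\partial_{ij}z)$. This identity involves only second order Taylor polynomials, so it holds at regular points. Differentiating $gz=(x,1)$ twice gives $h_{ij}=-g^{-(d+1)}H_{ij}$. Since $\rho(x,g(x))^\beta=p(z(x))^\beta g(x)^{-k}$, \eqref{eq:chart} follows.

\textbf{(Step 2: blocks).} Partition $J$ into cubes $Q$ of side $r\leq1$, with $2/r$ an integer. Let $Q(x)$ be the cube containing $x$, and let $3Q$ be the concentric triple of $Q$. Put
\begin{align*}
\lambda\equiv nr^{k+2},\qquad\omega(Q)\equiv1+r^{-2}\min_{\ell\text{ affine}}\sup_{3Q}|g-\ell|.
\end{align*}
Since $\lambda^\beta=n^\beta r^k$, any numbers $t_Q$ satisfy
\begin{align}\label{eq:sum}
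n^{-\beta}\sum_Qt_Q=\int_J\lambda^{-\beta}t_{Q(x)}\dd x.
\end{align}

Let $x_Q$ be the center of $Q$, and let $\ell$ support $g$ at $x_Q$. Then
\begin{align*}
0\leq(g-\ell)(x_Q+h)\leq g(x_Q+h)+g(x_Q-h)-2g(x_Q).
\end{align*}
The right side is convex and even in $h$. For $x_Q+h\in3Q$, it is therefore at most the sum of its values at $h=2kre_j$, $1\leq j\leq k$. The $j$th value, summed along a row of cubes in direction $e_j$, telescopes to $O(r)$. There are $O(r^{1-k})$ rows, so $\sum_Qr^k\omega(Q)\lesssim1$. As $\beta<1$,
\begin{align}\label{eq:ui}
\text{the functions }\omega(Q(\cdot))^\beta\text{ are uniformly integrable on }J.
\end{align}

The two cases use blocks of different sizes. In case (I), we let $n\to\infty$ with $r$ fixed, and then $r\to0$. In case (II), we fix $\Lambda\geq2$, let $n\to\infty$ with $r=r_n$ chosen so that $\lambda\to\Lambda$, and then let $\Lambda\to\infty$. Write $\LS$ and $\LI$ for these iterated limits. If $t_Q\geq0$, Fatou's lemma applies to $\LI$ in \eqref{eq:sum}. Moreover,
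\begin{align}\label{eq:fatou}
0\leq t_Q\lesssim(\lambda\omega(Q))^\beta\ \Longrightarrow\ \LS n^{-\beta}\sum_Qt_Q\leq\int_J\LS\lambda^{-\beta}t_{Q(x)}\dd x.
\end{align}
In case (I), the first limit concerns a finite sum and the second uses \eqref{eq:ui}. In case (II), the first uses \eqref{eq:ui} and the second uses the integrable bound $\limsup_{r\to0}\omega(Q(x))\lesssim1+\|H(x)\|$.

We rescale a block by mapping $Q$ onto $Q_0$, subtracting an affine function of $x$ from $y$, and dividing by $r^2$. Let $g_r$ be the image of $g$, and $\lambda\rho_r$ the new intensity. Fix a regular $x$, and put $H\equiv H(x)$ and $\rho_0\equiv\rho(x,g(x))$. For the block $Q(x)$, the affine function can be chosen so that
\begin{align*}
e_r\equiv r+\sup_{3Q_0}|g_r-q_H|\to0,\qquad\rho_r\to\rho_0\text{ locally uniformly},
\end{align*}
as $r\to0$. We use the following comparison.
\begin{itemize}
\item[($*$)] Let $\mathcal U_r$ be a family of convex functions on $Q_0$, bounded uniformly in $r$. Let $f_r$ be convex with $|f_r-g_r|\lesssim e_r$. In $\E\sup_{u\in\mathcal U_r}W_{Q_0}(u,g_r)$, replace $g_r$ by $f_r$ and the intensity by $\lambda\rho_0$. Then the error $\Delta$ satisfies $\LS\lambda^{-\beta}|\Delta|=0$.
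\end{itemize}
To prove ($*$), couple both processes with one of intensity $\lambda(\rho_r\wedge\rho_0)$. On the bounded region concerned, each differs from it by a Poisson process of intensity $o(1)\lambda$, where $o(1)$ refers to $r\to0$. In case (I), these processes contribute $o(1)\lambda^\beta$ by Lemma \ref{lem:apriori}(1). Also, by \eqref{eq:add}, changing $g_r$ to $f_r$ adds a centered variable that does not depend on $u$. In case (II), we bound all affected terms by their absolute values. This gives $|\Delta|\leq o(1)\lambda$, which suffices because $r\to0$ while $\lambda$ stays bounded.

\textbf{(Step 3: lower bound).} Let $L_Q\geq0$ be the supremum of $W_Q(u,g)$ over convex $u$ on $\R^k$ that equal $g$ outside a compact subset of $Q$. Such $u$ have the Lipschitz constant of $g$, so $|u-g|\lesssim r$. Changes in different blocks and charts can be combined, by Step 1. Hence, for fixed $\delta$ and small $r$,
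\begin{align*}
\Gamma_n(K,\delta)\geq n^{-\beta}\sum_{\text{charts}}\sum_Q\E L_Q.
\end{align*}
Fix a regular $x$ with $H\succ0$, and rescale $Q(x)$. Let $\varphi:Q_0\to[-1,1]$ be smooth, equal to $1$ on $Q_\theta$ and to $-1$ near $\partial Q_0$. For small $r$ the function $q_H+2e_r\varphi$ is convex, and so is
\begin{align*}
f_r\equiv\max\{g_r,\ q_H+2e_r\varphi\}.
\end{align*}
This function equals $g_r$ near $\partial Q_0$, and equals $q_H+2e_r$ on $Q_\theta$. Thus $f_r+v$ is admissible for $L_Q$ whenever $v$ is admissible for $F_{\lambda\rho_0}(H;Q_\theta)$. By ($*$), shear invariance and \eqref{eq:pinned},
\begin{align*}
\LI\lambda^{-\beta}\E L_{Q(x)}\geq c\,|Q_\theta|\,\rho_0^\beta(\det H)^{1/(d+1)}.
\end{align*}
Let $\theta\to0$. Fatou's lemma, \eqref{eq:sum} and \eqref{eq:chart} give $\liminf_n\Gamma_n(K,\delta)\geq c\A(K)$.

\textbf{(Step 4: upper bound in case (I)).} Let $U_Q\geq0$ be the supremum of $W_Q(u,g)$ over convex $u$ with $|u-g|\leq r^3$ on $Q$. For fixed $r$ and all small $\delta$,
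\begin{align*}
\Gamma_n(K,\delta)\leq n^{-\beta}\sum_{\text{charts}}\sum_Q\E U_Q.
\end{align*}
The graphs over $Q$ lie in a parallelepiped of volume $2r^{k+2}\omega(Q)$, so $\E U_Q\lesssim(\lambda\omega(Q))^\beta$. At a regular point, the rescaled functions satisfy $|u-q_H|\leq e_r$. By ($*$) with $f_r=q_H$, shear invariance and \eqref{eq:free},
\begin{align}\label{eq:block_upper}
\LS\lambda^{-\beta}\E U_{Q(x)}\leq c\,\rho_0^\beta(\det H)^{1/(d+1)}.
\end{align}
Now apply \eqref{eq:fatou} and \eqref{eq:chart}.

\textbf{(Step 5: upper bound in case (II)).} The blocks now shrink with $n$, so a competitor need not be close to $g$ on the scale of a block. We use a penalty instead. Fix $\eta>0$, and redefine
\begin{align*}
U_Q\equiv\sup_u\Big\{W_Q(u,g)-\eta n\int_{3Q}|u-g|\Big\},
\end{align*}
where $u$ is convex on $3Q$ with graph in the strip. For $C$ near $K$, we have $n\int_{2J}|g_C-g|\lesssim\nu(C\Delta K)$. So there is a constant $A$, independent of $\eta$, with
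\begin{align}\label{eq:penal}
W^{a,b+A\eta}(C,K)\leq\sum_{\text{charts}}\sum_QU_Q.
\end{align}

Rescale $Q$ so that $|g_r|\leq\omega\equiv\omega(Q)$ on $3Q_0$. The penalty becomes $\eta\lambda\int_{3Q_0}|u-g_r|$. Put $m(u)\equiv\sup_{Q_0}|u-g_r|$. By Lemma \ref{lem:convex}, there is $A_1\geq1$ such that $m(u)>A_1\omega$ implies $\int_{3Q_0}|u-g_r|\geq m(u)/A_1$. For $j\geq0$, let $Y_j$ be the variable $Y_B$ for the box
\begin{align*}
B=\overline Q_0\times[-2^{j+2}A_1\omega,\ 2^{j+2}A_1\omega].
\end{align*}
Functions with $m(u)\leq A_1\omega$ give at most $Y_0$. Functions with $2^j<m(u)/(A_1\omega)\leq2^{j+1}$ give at most $Y_j-\eta\lambda2^j\omega$. By Lemma \ref{lem:apriori}(2) with $q=d+1$, and $\lambda\geq1$,
\begin{align}\label{eq:peel}
\E(Y_j-\eta\lambda2^j\omega)_+\leq\frac{\E Y_j^{d+1}}{(\eta\lambda2^j\omega)^d}\lesssim\frac{\eta^{-d}}{\lambda2^j\omega}.
\end{align}
Hence $0\leq\E U_Q\lesssim(\lambda\omega)^\beta$, with a constant depending on $\eta$.

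Now fix a regular $x$ and $\varepsilon>0$. The choice of affine function in the rescaling affects neither $U_Q$ nor $m(u)$, and $\omega(Q(x))$ stays bounded. Divide the competitors into three groups.
\begin{itemize}
\item Those with $m(u)>A_1\omega$ contribute $O(1/\lambda)$ to $\E U_Q$, by \eqref{eq:peel}.
\item Those with $\varepsilon<m(u)\leq A_1\omega$ have $\int_{3Q_0}|u-g_r|$ bounded below by a positive constant when $r$ is small. Otherwise a sequence of them would converge to $q_H$ in $L_1(3Q_0)$ but not uniformly on $Q_0$, contrary to Lemma \ref{lem:convex}. As in \eqref{eq:peel}, they contribute $O(1/\lambda)$.
\item Those with $m(u)\leq\varepsilon$ contribute at most $F^{2\varepsilon}_{\lambda\rho_0}(H)$, up to the error in ($*$).
\end{itemize}
Letting $\varepsilon\to0$ and using \eqref{eq:free}, we obtain \eqref{eq:block_upper} again. By \eqref{eq:fatou} and \eqref{eq:penal}, for small $\delta$ the upper limit of $\Gamma_n(K,\delta)$ at the parameters $(a,b+A\eta)$ is at most $c(a,b)\A(K)$. Replace $b$ by $b-A\eta$ and let $\eta\to0$. The continuity of $c$ completes the proof.
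\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\cc_\xi\equiv c(0,0)$. For nonempty open $\mathcal U\subset\K$, let $Z_n(\mathcal U)\equiv\sup_{C\in\mathcal U}\Sn(C)$. The increments of its Doob martingale are bounded by $|\xi_i|+\E|\xi|$. Burkholder's inequality gives
\begin{align}\label{eq:conc}
\|Z_n(\mathcal U)-\E Z_n(\mathcal U)\|_q\lesssim\sqrt n\qquad\text{for every }q\geq2.
\end{align}
Since $\beta>1/2$, the Borel--Cantelli lemma shows that, almost surely, $n^{-\beta}(Z_n(\mathcal U)-\E Z_n(\mathcal U))\to0$ for all $\mathcal U$ in a countable base of $\K$.

Let $M$ be an independent Poisson$(n)$ variable. The first $M$ observations form a Poisson process of intensity $np$ on $\Omega$, and
\begin{align*}
\E\sup_{C\in\K}|S(C)-\Sn(C)|\leq\E|\xi|\,\E|M-n|=o(n^\beta).
\end{align*}
As $\E S(K)=0$ for fixed $K\in\K$, it follows that
\begin{align*}
\E Z_n(\mathcal U)=\E\sup_{C\in\mathcal U}W(C,K)+o(n^\beta).
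\end{align*}

For $K\in\K$ and $\varepsilon>0$, there is therefore a basic neighborhood $\mathcal U$ of $K$ with
\begin{align}\label{eq:up}
\limsup_nn^{-\beta}Z_n(\mathcal U)\leq\cc_\xi\A(K)+\varepsilon.
\end{align}
If $K$ has interior points, this is Proposition \ref{prop:local}. Otherwise all sets near $K$ lie in a convex body of small volume, and Lemma \ref{lem:apriori}(1) applies.

Conversely, every basic neighborhood $\mathcal U$ of $K$ satisfies
\begin{align}\label{eq:low}
\liminf_nn^{-\beta}Z_n(\mathcal U)\geq\cc_\xi\A(K).
\end{align}
If $K$ has empty interior, use $\E Z_n(\mathcal U)\geq0$. Otherwise shrink $K$ slightly towards an interior point. The new body $K'$ lies in the interior of $\Omega$, and all compact convex sets close enough to $K'$ belong to $\mathcal U$. Proposition \ref{prop:local} gives the lower bound $\cc_\xi\A(K')$, and $\A(K')\to\A(K)$ as the ratio of the homothety tends to one.

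Part (1) follows from \eqref{eq:up}, and part (2) from \eqref{eq:low} and (1) by a diagonal choice. The two inequalities also show that $\A$ is upper semicontinuous on $\K$, so the maximum in \eqref{eq:main} exists. Part (2) gives the lower bound in \eqref{eq:main}. Part (1), applied along convergent subsequences of near maximizers, gives the upper bound and the statement about limit points. Finally, Lemma \ref{lem:apriori}(1) and \eqref{eq:conc}, applied to $\pm\xi$, show that $n^{-\beta}\sup_\K|\Sn|$ is bounded in $L_2$. This gives convergence in $L_1$. \qed

\subsection{Proof of Corollary \ref{cor:disc}}

Part (1) is \eqref{eq:main} with $\psi=0$ and $\xi\equiv\pm1$.

In part (2), \eqref{eq:iso} reads $\A(C)\leq\mathfrak a_dP(C)^\beta$. The set $\{P(C)\leq\sigma^2\}$ is compact, so Theorem \ref{thm:main}(1) gives the upper bound. Theorem \ref{thm:main}(2), applied to ellipsoids of probability slightly less than $\sigma^2$, gives the lower bound.

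For part (3), take $\xi\equiv1$, let $\Omega_j$ be the centered ball of radius $2^j$, and put $R_{n,m}\equiv\sup_C|\Sn(C\setminus\Omega_m)|$. Poissonize, and apply Lemma \ref{lem:apriori}(1) with $B=\Omega_{j+1}$ to the process restricted to $\Omega_{j+1}\setminus\Omega_j$. This gives
\begin{align*}
\E R_{n,m}\lesssim\sqrt n+\sum_{j\geq m}\big(n2^{j(d-\gamma)}\big)^\beta.
\end{align*}
The bound \eqref{eq:conc} also holds for $R_{n,m}$. Hence $\limsup_nn^{-\beta}R_{n,m}\lesssim2^{m(d-\gamma)\beta}$ almost surely. Apply part (1) with $\Omega=\Omega_m$ and let $m\to\infty$. In all three parts, convergence in $L_1$ follows from boundedness in $L_2$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Let $F\equiv T_n-\Sn(K_*)$. Let $F^{(i)}$ be its value when $(X_i,\xi_i)$ is replaced by an independent copy $(X_i',\xi_i')$. Fix $\delta>0$, and let $E_n$ be the event that $T_n$ is unchanged by the restriction $d_H(C,K_*)<\delta$. By Theorem \ref{thm:main}(3) and uniqueness, $\Prob(E_n)\to1$.

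For $d_H(C,K_*)<\delta$, the set $C\Delta K_*$ lies in $D_\delta\equiv\{z\in\Omega:\operatorname{dist}(z,\partial K_*)\leq\delta\}$. On $E_n$, therefore,
\begin{align*}
F-F^{(i)}\leq|\xi_i|\one_{D_\delta}(X_i)+|\xi_i'|\one_{D_\delta}(X_i').
\end{align*}
In any case $F-F^{(i)}\leq|\xi_i|+|\xi_i'|$. The Efron--Stein and Cauchy--Schwarz inequalities give
\begin{align*}
\operatorname{Var}F\leq\sum_{i=1}^n\E(F-F^{(i)})_+^2\lesssim n\big\{P(D_\delta)+\Prob(E_n^c)^{1/2}\big\}.
\end{align*}
Let $n\to\infty$ and then $\delta\to0$ to obtain $\operatorname{Var}F=o(n)$. The central limit theorem for $\Sn(K_*)$ gives the last claim. \qed

\section{Proofs for Section \ref{sec:erm}}\label{sec:proof_erm}

In the image model,
\begin{align}\label{eq:rss}
\RSS(K)-\RSS(C)=2\mu\Big\{\Sn(C)-\Sn(K)-\frac\mu2\,n\Prob_n(C\Delta K)\Big\}.
\end{align}

\subsection{Proof of Theorem \ref{thm:lse}}

In this subsection the marks are standard normal. For $a>0$ and $a+b>0$, put
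\begin{align*}
\mathcal L_n(a,b)\equiv n^{-\beta}\,\E\sup_{C\in\K}\big\{\Sn(C)-\Sn(K)-an\Prob_n(C\Delta K)-bnP(C\Delta K)\big\}.
\end{align*}

\begin{lemma}\label{lem:value}
$\mathcal L_n(a,b)\to c(a,b)\A(K)$.
\end{lemma}

\begin{proof}
First consider a Poisson sample of mean size $n$. Fix a small $\delta>0$, so that all compact convex sets within distance $\delta$ of $K$ lie in $\Omega$. By compactness, there is $\varepsilon>0$ such that $P(C\Delta K)\geq\varepsilon$ whenever $C\in\K$ and $d_H(C,K)\geq\delta$. Choose $b'\in(-a,b)$. For such $C$,
\begin{align*}
W^{a,b}(C,K)\leq Y_\Omega^{a,b'}-(b-b')n\varepsilon.
\end{align*}
As in \eqref{eq:peel}, the positive part of the right side has expectation $O(1/n)$. Proposition \ref{prop:local} therefore gives
\begin{align}\label{eq:pois}
n^{-\beta}\,\E\sup_{C\in\K}W^{a,b}(C,K)\longrightarrow c(a,b)\A(K).
\end{align}

To pass to a fixed sample size, let $w_i(C)\equiv\xi_i(\one_C-\one_K)(X_i)-a\one_{C\Delta K}(X_i)$, and
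\begin{align*}
G(m,t)\equiv\E\sup_{C\in\K}\Big\{\sum_{i\leq m}\big(w_i(C)-\E w_i(C)\big)-tP(C\Delta K)\Big\}.
\end{align*}
Then $0\leq G(m,t)\lesssim m+|t|$. The function $G$ is nonincreasing in $t$, and nondecreasing in $m$ by Jensen's inequality. We have $n^\beta\mathcal L_n(a,b)=G(n,(a+b)n)$. If $M$ is Poisson$(n')$, the expectation in \eqref{eq:pois} for the parameters $(n',a,b')$ equals $\E G(M,aM+b'n')$.

Take $n'=(1+\eta)n$, and $b'$ with $0<(a+b')(1+\eta)<a+b$. With probability tending to one, $M\geq n$ and $aM+b'n'\leq(a+b)n$. Hence
\begin{align*}
\limsup_n\mathcal L_n(a,b)\leq(1+\eta)^\beta c(a,b')\A(K).
\end{align*}
Next take $n'=(1-\eta)n$, and $b'$ with $(a+b')(1-\eta)>a+b$. Outside an event of exponentially small probability, $M\leq n$ and $aM+b'n'\geq(a+b)n$. That event contributes $o(1)$ to the expectation, so
\begin{align*}
\liminf_n\mathcal L_n(a,b)\geq(1-\eta)^\beta c(a,b')\A(K).
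\end{align*}
Let $\eta\to0$ and $b'\to b$ in both bounds.
\end{proof}

\begin{lemma}\label{lem:strict}
At every point $(a,0)$ with $a>0$, the one-sided partial derivatives of $c$ in $a$ and in $b$ are finite and strictly negative.
\end{lemma}

\begin{proof}
The function $c$ is convex and positive. It is thus enough to show that $c(a,0)\to0$ as $a\to\infty$, and that $c(a,b)\to0$ as $b\to\infty$ for fixed $a$.

For the first claim, let $\zeta\equiv(|\xi|-a+1)_+$ and $\pi\equiv\Prob(\zeta>0)$. Take $a$ so large that $4\pi\leq1$. Then $\pm\xi-a\leq\zeta-4\pi$. With $D\equiv C\Delta C'$,
\begin{align*}
W^{a,0}(C,C')\leq\Big\{\sum_{z\in\Pi\cap D}\zeta_z-2\pi\nu(D)\Big\}+4\pi\Big\{\frac12\nu(D)-N(D)\Big\}.
\end{align*}
The points with $\zeta>0$ form a Poisson process of intensity $\pi\nu$. Their marks have mean at most one, and an exponential moment that is bounded uniformly in $a$. Lemma \ref{lem:apriori}(2), applied to each bracket, gives $\E Y_B\lesssim1+(\pi^\beta+\pi)V^\beta$, uniformly in $a$. Since $c=\lim_RR^{-k}\Phi(RQ_0)$, we get $c(a,0)\lesssim\pi^\beta\to0$.

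For the second claim, take unit intensity and define
\begin{align*}
U(\eta)\equiv\sup\Big\{W^{a,0}_{Q_0}(v,0)-\eta\int_{3Q_0}|v|:\ v+q_I\text{ convex on }3Q_0\Big\}.
\end{align*}
Splitting $RQ_0$ into unit cubes shows that $c(a,b)\leq\E U(3^{-k}b)$ for $b>0$. After a shear, \eqref{eq:peel} gives $\E U(1)<\infty$. Any $v$ with positive value in $U(\eta)$ satisfies $(\eta-1)\int_{3Q_0}|v|\leq U(1)$. By Lemma \ref{lem:convex}, such $v$ tend to zero uniformly on $Q_0$ as $\eta\to\infty$. Eventually no point of $\Pi$ lies between the graphs of $v$ and $0$ over $Q_0$, and then $W^{a,0}_{Q_0}(v,0)=0$. So, almost surely, $U(\eta)=0$ for all large $\eta$. Dominated convergence gives $\E U(\eta)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lse}]
Put $a\equiv\mu/2$. Part (1) follows from \eqref{eq:rss} and Lemma \ref{lem:value}, with $\ell_d(\mu)=2\mu c(a,0)$.

Let $R_n\equiv n^{2/(d+1)}\E\,\Prob_n(\Ch\Delta K)$. The LSE attains the supremum in $\mathcal L_n(a,0)$, and is a competitor in $\mathcal L_n(a\pm t,0)$. For $0<t<a$, this gives
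\begin{align*}
\frac{\mathcal L_n(a,0)-\mathcal L_n(a+t,0)}t\leq R_n\leq\frac{\mathcal L_n(a-t,0)-\mathcal L_n(a,0)}t.
\end{align*}
Let $n\to\infty$ and then $t\to0$. All limit points of $R_n$ lie between $-\partial_a^+c(a,0)\A(K)$ and $-\partial_a^-c(a,0)\A(K)$. The convex function $c(\cdot,0)$ is differentiable outside a countable set. This proves (2), with $r_d(\mu)=-\partial_ac(a,0)$.

The same argument in the variable $b$ proves (3), with $r_d^-(\mu)=-\partial_b^+c(a,0)$ and $r_d^+(\mu)=-\partial_b^-c(a,0)$. The constants are positive by Lemma \ref{lem:strict}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:faint}}

Let $\tau_n\equiv n^{2/(d+1)}\mu_n$. By \eqref{eq:rss}, $\Ch$ maximizes
\begin{align*}
n^{-\beta}\Sn(C)-\frac{\tau_n}2\Prob_n(C\Delta K).
\end{align*}
Since $\one_{C\Delta K}=\one_C+\one_K-2\cdot\one_{C\cap K}$, Corollary \ref{cor:disc} shows that $\Prob_n(C\Delta K)\to P(C\Delta K)$ uniformly in $C$, almost surely. If $\tau=\infty$, comparison with $C=K$ gives $\Prob_n(\Ch\Delta K)=O(1/\tau_n)$ almost surely, which proves consistency. If $\tau<\infty$, part (1) is Theorem \ref{thm:main}(3) with $\psi(C)=\frac\tau2P(C\Delta K)$.

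For (2), choose coordinates in which $K\subset\{y\geq0\}$ has a facet in $\{y=0\}$. Let
\begin{align*}
K_t\equiv K\cap\{y\geq t(1+\|x\|^2)\}.
\end{align*}
For small $t$, the boundary of $K_t$ contains the piece of this paraboloid above a fixed ball in the facet. Hence $\A(K_t)\gtrsim t^\beta$, while $P(K_t\Delta K)\lesssim t$ and $\A(K)=0$. As $\beta<1$, the body $K$ is not a maximizer in (1). The maximizers form a compact set, on which $P(C\Delta K)$ is therefore bounded away from zero.

For (3), write $s\equiv P(C)$. By \eqref{eq:iso},
\begin{align*}
\cc_{\mathrm G}\A(C)-\frac\tau2P(C\Delta K)\leq f(s)\equiv\cc_{\mathrm G}\mathfrak a_ds^\beta-\frac\tau2|s-m|,
\end{align*}
with equality for ellipsoids $C$ such that $K\subset C\subset\Omega$. Such ellipsoids exist for every $s\in[m,1]$: take convex combinations of the quadratic inequalities that define $K$ and $\Omega$. The function $f$ is strictly concave on $[0,1]$, with maximizer
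\begin{align*}
s_*=\min\big\{1,\ m\max(1,\tau_*/\tau)^{(d+1)/2}\big\}.
\end{align*}
So every maximizer in (1) has $P(C)=s_*$ and $P(C\Delta K)=s_*-m$. When $\tau=0$, the second equality holds because $s_*=1$. \qed

\subsection{Proof of Theorem \ref{thm:class}}

Let $U_i$ be i.i.d. uniform on $[-1,1]$ and independent of the design. For large $n$ we may take $Y_i=\operatorname{sign}(U_i+n^{-2/(d+1)}h(X_i))$. Put $\xi_i\equiv\operatorname{sign}U_i$. The ERM maximizes
\begin{align*}
\sum_{i=1}^nY_i\one_C(X_i)=\Sn(C)+\sum_{i=1}^n(Y_i-\xi_i)\one_C(X_i).
\end{align*}
For a fixed Borel set $D$, the variable $n^{-\beta}\sum_i(Y_i-\xi_i)_\pm\one_D(X_i)$ has mean $\int_Dh_\pm\dd P$ and variance $O(n^{-\beta})$, and is increasing in $D$. The finite brackets of Lemma \ref{lem:bron} therefore give
\begin{align*}
\sup_{C\in\K}\Big|n^{-\beta}\sum_{i=1}^n(Y_i-\xi_i)\one_C(X_i)-\int_Ch\dd P\Big|\to0
\end{align*}
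in probability. Every subsequence has a further subsequence along which this holds almost surely. Along it, Theorem \ref{thm:main}(3) applies with $\psi(C)=-\int_Ch\dd P$. This proves the first claim, and the second follows from the continuity of $\mathcal E$. \qed

\appendix

\section{Some useful tools}

\subsection{Entropy and maximal inequalities}

The first lemma is the bracketing form of Bronshtein's theorem \cite{Bro}; see \cite[Section 8.4]{Dud14}. John's theorem makes the constant independent of $B$.

\begin{lemma}\label{lem:bron}
Let $B\subset\R^d$ be a convex body, $d\geq2$, and $0<\varepsilon\leq1$. There are at most $\exp(A_d\varepsilon^{-(d-1)/2})$ pairs $C_-\subset C_+\subset B$ with $|C_+\setminus C_-|\leq\varepsilon|B|$ such that every convex subset of $B$ lies between the members of some pair.
\end{lemma}

\begin{lemma}\label{lem:han}
Let $d\geq4$, let $X_i$ be i.i.d. uniform on a convex body $B$, and let $\xi_i$ be i.i.d., symmetric and independent of the $X_i$. Then, for all $m\geq1$,
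\begin{align*}
\E\sup_{C\subset B\text{ convex}}\Big|\sum_{i=1}^m\xi_i\one_C(X_i)\Big|\leq A_d\,m^\beta\int_0^\infty\Prob(|\xi_1|>t)^\beta\dd t.
\end{align*}
\end{lemma}

For Rademacher multipliers this is \cite[Theorem 2.3]{Han} with $\alpha=(d-1)/2$ and $\sigma=1$, combined with Lemma \ref{lem:bron} and desymmetrization. The countable class of intersections of $B$ with rational polytopes gives the same supremum. The general case follows from the multiplier inequality \cite[Theorem 1]{HW}.

\subsection{Convex functions and affine surface area}

\begin{lemma}\label{lem:convex}\leavevmode
\begin{enumerate}
\item (Alexandrov) A convex function on $\R^k$ has a second order Taylor expansion almost everywhere, and the resulting Hessian is locally integrable.
\item A convex function $u$ on $3Q_0$ satisfies $\sup_{Q_0}|u|\leq A_k\int_{3Q_0}|u|$. If convex functions converge in $L_1(3Q_0)$ to a convex function, they converge uniformly on $Q_0$.
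\end{enumerate}
\end{lemma}

See \cite[Sections 6.3--6.4]{EG}; the last assertion follows from the interior Lipschitz bound given there.

The affine isoperimetric inequality \cite{Lut}, \cite[Section 10.5]{Schn} states that every convex body satisfies
\begin{align}\label{eq:iso}
\int_{\partial K}\kappa^{1/(d+1)}\dd\mathcal H^{d-1}\leq\mathfrak a_d|K|^\beta,
\end{align}
with equality for ellipsoids.

\end{document}
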